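\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\question}[1]{\par\medskip\noindent\textbf{Question.} \textit{#1}\par\medskip}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\let\eps\varepsilon
\allowdisplaybreaks

\title{Approximately Sparse Quantum States Need\\ Superlinearly Many Nonadaptive Pauli Measurements}
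\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure state supported on $k$ computational basis strings can be learned to infidelity $\eps$ from $\tilde O(k/\eps)$ copies using CNOT circuits, and such guarantees tolerate a little mass outside the support. For dense states, with $k=2^n$, nonadaptive single-qubit Pauli measurements reach the same rate. We show that these two features cannot be combined. There are constants $c,C>0$ such that, for large $k$ and $n\ge C\log k$ qubits, nonadaptive Pauli measurements need $k^{1.13}$ copies to learn, to fidelity $2/3$, a pure state with all but $k^{-c}$ of its mass on $k$ strings. For states this close to a sparse phase state they need $k^{1.01}$ copies. Both bounds persist when $cn$ qubits of each copy may be measured jointly in any way, whereas $O(n+\log^2k)$ Clifford gates per copy allow nonadaptive learning from $O(k\log k)$ copies. For exactly $k$-sparse states we prove the weaker nonadaptive Pauli lower bound $\Omega(k\log(n/\log k)/\eps)$.
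\end{abstract}

\section{Introduction}
For a classical learner, a distribution that is nearly supported on $k$ points is no harder than a distribution on a domain of size $k$. It is natural to expect the same of quantum states. Call an $n$-qubit pure state \emph{$(k,\nu)$-sparse} if
\begin{equation}
\sum_{x\in S}|\ip{x}{\psi}|^2\ge 1-\nu\qquad\text{for some }S\subseteq\{0,1\}^n\text{ with }|S|\le k,
\end{equation}
and \emph{$k$-sparse} if this holds with $\nu=0$. Sen \cite{Sen26} learns $k$-sparse states to infidelity $\eps$ from $\tilde O(k/\eps)$ copies, using $O(n\log k)$ CNOT gates per copy. That paper also notes that its guarantee extends to $(k,\eps)$-sparse inputs, and asks whether single-qubit Pauli measurements can do as well. The evidence for a positive answer is the algorithm of Grewal, Gupta, He, Sen and Singhal \cite{GGH26}, which handles $k=2^n$ with $\tilde O(2^n/\eps)$ Pauli measurements, all chosen in advance.

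We show that no algorithm has both the robustness of the first result and the measurements of the second. Our bound holds in a somewhat larger model.

\begin{definition}[Measurement model]\label{def:model}
A unit vector is \emph{$q$-joint} if it has the form $\ket{y}=\ket{y_Q}\otimes\bigotimes_{i\notin Q}\ket{y_i}$, where $Q$ is a set of at most $q$ qubits, $\ket{y_Q}$ is arbitrary, and each $\ket{y_i}$ is an eigenstate of $X$, $Y$ or $Z$. A \emph{$q$-joint Pauli measurement} is a finite POVM $\{w_y\proj{y}\}_y$ on one copy in which every $\ket y$ is $q$-joint. When $q=0$ we call it a \emph{Pauli measurement}. An algorithm is \emph{nonadaptive} if it selects the POVMs for all its copies, possibly at random, before seeing any outcome.
\end{definition}

The set $Q$ and the bases may vary with $y$, so feed-forward \emph{within} a copy is allowed. Classical computation is unrestricted. An algorithm \emph{learns $\ket\psi$ to fidelity $F$} if, with probability at least $2/3$, it outputs a state $\hat\rho$ with $\bra\psi\hat\rho\ket\psi\ge F$. Logarithms are to base $2$.

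\begin{theorem}\label{thm:pure}
There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $k$ and all $n\ge C\log k$. Any nonadaptive algorithm that uses $cn$-joint Pauli measurements and learns every $(k,k^{-c})$-sparse $n$-qubit pure state to fidelity $2/3$ needs at least $k^{1.13}$ copies.
\end{theorem}

Taking $n=\Theta(\log k)$ rules out even $k\cdot\poly(n,1/\eps)$ copies for a nonadaptive Pauli algorithm that learns $(k,\eps)$-sparse states to infidelity $O(\eps)$. In this model, a state with a vanishing tail outside $k$ strings is therefore polynomially harder than a general pure state on $\log k$ qubits. The obstacle is a single bit, the relative sign of two branches of the state.

Exact sparsity also carries a cost, although the one we can prove is much smaller. Sen conjectured that Pauli measurements force some logarithmic overhead. We confirm this for nonadaptive algorithms when $n/\log k\to\infty$.

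\begin{theorem}\label{thm:exact}
Let $k\ge16$, $n\ge64\log k$ and $0<\eps\le1/16$. Any nonadaptive algorithm that uses Pauli measurements and learns every $k$-sparse $n$-qubit pure state to fidelity $1-\eps$ needs $\Omega\big(\frac k\eps\log\frac{n}{\log k}\big)$ copies.
\end{theorem}

\paragraph{The number of gates per copy.} A circuit with $G$ one- and two-qubit gates touches at most $2G$ input qubits, however many ancillas it uses. If Pauli readout follows, then splitting its POVM elements into rank-one pieces gives a $2G$-joint Pauli measurement. So Theorem~\ref{thm:pure} covers all such circuits with at most $cn/2$ gates. A combination of known tools shows that this gate count has the right order.

\begin{theorem}\label{thm:upper}
For $k\ge2$ and $0<\eps<1$, there is a nonadaptive algorithm (Algorithm~\ref{alg:main}) that learns every $(k,\eps)$-sparse $n$-qubit pure state to fidelity $1-O(\eps)$ from $O(k\log k/\eps)$ copies. On each copy it applies $O(n+\log^2(k/\eps))$ one- and two-qubit Clifford gates, with ancillas, followed by Pauli readout.
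\end{theorem}

Thus, for $n\ge C\log^2k$, a nonadaptive algorithm can solve the task of Theorem~\ref{thm:pure} with $k^{1+o(1)}$ copies using $O(n)$ gates per copy, and cannot with $o(n)$.

\paragraph{Scope.} Theorem~\ref{thm:pure} answers Sen's question negatively for algorithms that are both nonadaptive and robust. It does not settle the question for algorithms that adapt between copies, or that only have to handle exactly sparse inputs. Its proof also uses the Pauli bases specifically, and does not cover arbitrary single-qubit bases on all qubits. We have not optimized $c$, $C$ or the threshold on $k$.

\subsection{Prior Work}
The best lower bound we know of for pure states that are sparse, or approximately sparse, in a known basis is $\Omega(k/\eps)$. It holds for all measurements and comes from embedding $k$-dimensional tomography \cite{Sen26}. By \cite{GGH26}, placing an arbitrary pure state on $\log k$ known qubits cannot give more than a polylogarithmic improvement for Pauli measurements.

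The closest work on single-qubit measurements is by Lee, Jiang and Sharma \cite{LJS26}. They learn sparse density matrices from polynomially many copies, adapting between copies. To explain the need for adaptivity when the product basis is \emph{unknown}, they observe that one $Z$ measurement erases the phase of a GHZ state. We use this fact too. When the basis is known, as it is here, the GHZ phase itself is easy to learn, and the fact only discourages the learner from measuring $Z$.

Limits of local or nonadaptive measurements are known for other problems. Pauli measurements are suboptimal for general mixed states \cite{ADLY25}. Goldar et al.\ \cite{GQZ26a,GQZ26b} design families of mixed states with exponential gaps between adaptive and nonadaptive learning. Arulandu, Diakonikolas, Kane and Li \cite{ADKL25} prove a nonadaptive lower bound for robustly learning product mixed states with an unknown eigenbasis. Gupta, He and O'Donnell \cite{GHO25} prove one for certification, using a superposition of product states whose interference is hard to observe locally. Our hard states are perturbations of such a superposition. The new requirement is that the interference be polynomially weaker than $1/k$.

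\subsection{Phase States}
A \emph{$k$-sparse phase state} has the form $k^{-1/2}\sum_{x\in S}e^{i\theta_x}\ket x$ with $|S|=k$. These states are the basic case in \cite{Sen26}. Since they have no small amplitudes, one might hope that they escape Theorem~\ref{thm:pure}. A polynomial loss occurs near them as well.

\begin{theorem}\label{thm:phase}
There are absolute constants $c,C>0$ such that the following holds for every sufficiently large power of two $k$ and all $n\ge C\log k$. Suppose a nonadaptive algorithm uses $cn$-joint Pauli measurements and learns, to fidelity $2/3$, every $n$-qubit pure state that has fidelity at least $1-k^{-c}$ with some $k$-sparse phase state. Then it needs at least $k^{1.01}$ copies.
\end{theorem}

\subsection{Technical Overview}
Let $\ket\beta=\sqrt{1-b}\ket++\sqrt b\ket-$. We start from the two states
\begin{equation}\label{eq:ideal}
\ket{\chi_\pm}=\frac1{\sqrt2}\Big(\ket{+}^{\otimes m}_A\ket{\beta}^{\otimes m}_B\ket{\mathbf 0}_R\ket{\mathbf 0}_D\ \pm\ \ket{\beta}^{\otimes m}_A\ket{+}^{\otimes m}_B\ket{\mathbf 0}_R\ket{\mathbf 1}_D\Big),
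\end{equation}
where $R$ has $5m$ qubits, $D$ has the remaining $n-7m$, and $\mathbf 0,\mathbf 1$ are the constant strings. We hide the positions of the registers and rotate each qubit by a random power of $\diag(1,i)$. A $Z$ measurement will probably land in $D$ and erase the sign. In effect, the learner must measure every qubit in $X$ or $Y$ at random.

\paragraph{Two uses of the tail.} An outcome on $B$ can come from the second branch only if every $X$ measurement there returns $+$. In the $X$ basis, a typical string of $\ket\beta^{\otimes m}$ has $bm$ minus signs, and it passes this test with probability $2^{-bm}$. The exact product state passes more often, because of rare strings with few minus signs. The first use of the tail is to delete these strings.

The second use is to add a small amount of noise in the state $\ket+^{\otimes2m}$ on $AB$. The noise produces the outcomes on which the two branches interfere, and it does so far more often than the branches do. This makes the costs on $A$ and $B$ multiply, so that one copy reveals about $2^{-2bm}$ bits about the sign.

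\paragraph{Pure states.} At $b=1/2$ we have $\ket\beta=\ket0$ and $k=2^{m+1}$, so this argument gives only about $k$ copies. Now tilt $\ket\beta$ so that it has weight $p$ on $\ket1$. The sparsity grows to about $2^{(1+H(p))m}$, where $H$ is the binary entropy, while $2b$ grows to $1+2\sqrt{p(1-p)}$. The square root exceeds the entropy, and the ratio of the exponents reaches $1.12$. The same relation between Hamming balls and Fourier levels underlies the first linear programming bound for codes \cite{MRRW77,FT05}.

\paragraph{Phase states.} Without the tilt we need a better perturbation. We write it as a contour integral of product vectors, in the spirit of the complex-analytic lower bounds for population recovery \cite{PSW17,DOS20}. At every non-real point of the contour, the noise can be rotated to hide the sign more effectively. An analytic multiplier then spreads this gain over the whole contour. This raises the exponent from $1$ to $1.01$ for phase states, and from $1.12$ to $1.13$ in general.

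\paragraph{Keeping the input pure.} The noise is finally replaced by a random pure tail spread over $R$. Single-copy measurements are known to confuse random pure states with mixed ones \cite{CCHL21}. We prove a version in which a large part of the state is not random.

\subsection{Open Questions}
\question{Do nonadaptive Pauli measurements learn exactly $k$-sparse pure states from $\tilde O(k/\eps)$ copies?}
Our tail occupies at least $2^{2m}$ strings, which is more than the lower bound it yields. Counting it as part of the support therefore gives nothing. A positive answer would separate exact from approximate sparsity by a polynomial factor.

\question{Can a near-linear robust learner be built from adaptive Pauli measurements, or from nonadaptive measurements in arbitrary single-qubit bases?}
A learner that first finds our hidden rotations can read the sign directly, so the adaptive case needs a different idea.

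\section{The Phase State Lower Bound}\label{sec:phase}
We prove the lemmas of this section for every fixed $b\in[1/2,2/3]$, since Section~\ref{sec:pure} uses them again. Phase states are the case $b=1/2$.

\begin{definition}[Scrambler]
A \emph{scrambler} is a unitary $U$ that permutes the $n$ qubits and applies to each an operator $X^a\diag(1,i)^{a'}$ with $a\in\{0,1\}$ and $a'\in\{0,1,2,3\}$. In a \emph{random scrambler} all these choices are uniform and independent.
\end{definition}

A scrambler permutes the computational basis up to phases, so it preserves $(k,\nu)$-sparsity and the class of $k$-sparse phase states. Up to phases, the eight single-qubit operators form a group that contains the Paulis. Hence, for a fixed $q$-joint vector $y$, the vector $U^\dagger y$ can be sampled as follows, up to a phase. First permute the qubits uniformly. Then, independently:
\begin{itemize}
\item replace each $X$ or $Y$ eigenstate by a uniform element of the set $\mathcal E$ of all four such states;
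\item replace each $Z$ eigenstate by a uniform one of $\ket0,\ket1$;
\item replace $y_Q$ by a random unit vector whose projector has mean $I/2^{|Q|}$.
\end{itemize}
We write $\cZ$ for the set of qubits outside $Q$ that hold $Z$ eigenstates. Throughout, $0/0=0$.

\begin{lemma}[Testing a hidden sign]\label{lem:test}
Let $(\rho_+,\rho_-)$ be a possibly random pair of states, let $U$ be a random scrambler, and let $s$ be a uniform sign, all independent. Put
\[
\Delta(y)=\frac{\bra y(\rho_+-\rho_-)\ket y^2}{\bra y(\rho_++\rho_-)\ket y},
\]
and suppose that $2^n\,\E\,\Delta(U^\dagger y)\le\delta$ for every $q$-joint $y$. From nonadaptive $q$-joint Pauli measurements on $N$ copies of $U\rho_sU^\dagger$, the sign $s$ can be guessed with probability at most $\frac12+\frac12\sqrt{N\delta}$. This holds even if $U$ and the pair are revealed after the measurements.
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm, and with it the POVMs. For distributions $P,P'$ let $h^2(P,P')=\sum_y(\sqrt{P_y}-\sqrt{P'_y})^2$. This quantity is at most $\sum_y(P_y-P'_y)^2/(P_y+P'_y)$, is subadditive on product distributions, and is at least the square of the total variation distance.

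Given $U$ and the pair, the two outcome distributions for one copy satisfy $h^2\le\sum_yw_y\Delta(U^\dagger y)$. Since $\sum_yw_y=2^n$, the right side has expectation at most $\delta$. The copies are conditionally independent, so by Jensen's inequality the expected total variation distance between the two transcripts is at most $\sqrt{N\delta}$.
\end{proof}

The contribution of one qubit of $A$ or $B$ will be measured by the following quantity. For a vector $\xi\in\mathbb C^2$ and a qubit state $\tau$, let
\[
V(\xi,\tau)=\frac12\sum_{e\in\mathcal E}\frac{|\ip e+|^2\,|\ip e\xi|^2}{\bra e\tau\ket e}.
\]
The term $e=\ket-$ is zero. We apply $V$ to the unnormalized vectors
\[
\ket{\gamma_\phi}=\sqrt{1-b}\ket++e^{i\phi}\sqrt{2b}\ket-,\qquad \ket{\xi_\phi}=e^{(\sin^2\phi)/20}\ket{\gamma_\phi},\qquad\phi\in[0,2\pi).
\]
Note that $\|\xi_\phi\|^2\le e^{1/10}(1+b)<2$.

\begin{lemma}[Noise for one qubit]\label{lem:qubit}
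For every $\phi$ there is a qubit state $\tau_\phi$ with $V(\xi_\phi,\tau_\phi)\le1$.
\end{lemma}

\begin{proof}
Let $t=\frac13\sin\phi$ and $\tau_\phi=\frac12\big(I+(1-t^2)X-tY\big)$. This is a state because $(1-t^2)^2+t^2\le1$. Put $\mu=3\sqrt{2b(1-b)}$, which is at least $2$ on our range of $b$. For the eigenstate $e$ of $Y$ with eigenvalue $\pm1$,
\[
|\ip e+|^2=\frac12,\qquad|\ip e{\gamma_\phi}|^2=\frac{1+b}2\mp\mu t,\qquad\bra e\tau_\phi\ket e=\frac{1\mp t}2.
\]
Adding these two terms to the term $e=\ket+$ gives
\[
V(\gamma_\phi,\tau_\phi)=\frac{1-b}{2-t^2}+\frac{(1+b)/2-\mu t^2}{1-t^2}
\le\Big(\frac{1-b}2+\frac{t^2}4\Big)+\Big(\frac{1+b}2-\frac{7t^2}6\Big).
\]
For the first fraction we used $1/(2-t^2)\le(1+t^2)/2$ and $b\ge1/2$. For the second we used $\mu-(1+b)/2\ge7/6$. The right side equals $1-\frac{11}{108}\sin^2\phi$, which is at most $e^{-(\sin^2\phi)/10}$. Since $V$ is quadratic in its first argument, the lemma follows.
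\end{proof}

The next lemma is the main step. After an exponentially small change, $\ket\beta^{\otimes m}$ becomes a combination of the vectors $\xi_\phi^{\otimes m}$ with exponentially small coefficients.

\begin{lemma}[Perturbing a product state]\label{lem:perturb}
Let $\lambda=b+0.0051$. There is $c_0>0$ such that, for all sufficiently large $m$, some unit vector $g$ on $m$ qubits satisfies $\|g-\beta^{\otimes m}\|\le2^{-c_0m}$ and
\begin{equation}\label{eq:dominate}
\proj g\ \preceq\ 48\cdot2^{-\lambda m}\ \E_\phi\big[\proj{\xi_\phi}^{\otimes m}\big],
\end{equation}
where $\phi$ is uniform in $[0,2\pi)$.
\end{lemma}

\begin{proof}
Let $a=b-0.067$. The vector-valued function
\[
F(z)=z^{-\lfloor am\rfloor}\exp\Big(-\frac m{60}(z^2-z^{-2})\Big)\Big(\sqrt{1-b}\ket++z\sqrt b\ket-\Big)^{\otimes m}
\]
is holomorphic for $z\ne0$, and $F(1)=\beta^{\otimes m}$. For $0<r<1$, Cauchy's formula on an annulus gives
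\begin{equation}\label{eq:cauchy}
\beta^{\otimes m}=\tilde g-\frac1{2\pi i}\oint_{|z|=r}\frac{F(z)}{z-1}\,dz,\qquad\text{where}\quad\tilde g=\frac1{2\pi i}\oint_{|z|=\sqrt2}\frac{F(z)}{z-1}\,dz.
\end{equation}

On the inner circle we have $\|F(z)\|\le e^{m\Phi(r)}$, with
\[
\Phi(r)=-a\ln r+\frac{r^{-2}-r^2}{60}+\frac12\ln(1-b+br^2).
\]
Here $\Phi(1)=0$ and $\Phi'(1)=b-a-\frac1{15}>0$. So we can fix $r<1$, independently of $m$, with $\Phi(r)<0$. By \eqref{eq:cauchy}, $\|\tilde g-\beta^{\otimes m}\|\le\frac r{1-r}e^{m\Phi(r)}$. For large $m$, it follows that $\|\tilde g\|^2\ge1/2$ and that $g=\tilde g/\|\tilde g\|$ satisfies the first claim.

On the outer circle write $z=\sqrt2e^{i\phi}$. Then $\operatorname{Re}(z^2-z^{-2})=\frac32-3\sin^2\phi$, and so
\[
F(z)F(z)^\dagger=2^{-\lfloor am\rfloor}e^{-m/20}\proj{\xi_\phi}^{\otimes m}\ \preceq\ 2\cdot2^{-\lambda m}\proj{\xi_\phi}^{\otimes m}.
\]
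The last step uses $\frac1{20\ln2}>0.0721=\lambda-a$. Finally, $\tilde g=\E_\phi\big[\frac z{z-1}F(z)\big]$ and $|z/(z-1)|^2<12$. By Cauchy--Schwarz, $\tilde g\tilde g^\dagger\preceq12\,\E_\phi[F(z)F(z)^\dagger]$. Dividing by $\|\tilde g\|^2$ proves \eqref{eq:dominate}.
\end{proof}

We can now define the noisy states. Set $\eta=10^{-5}$. Fix a finite set $\cT$ of full-rank qubit states such that every qubit state $\tau$ satisfies $\tau\preceq2^\eta\tau'$ for some $\tau'\in\cT$. Such a set exists by compactness, since the open sets $\{\tau:\tau\prec2^\eta\tau'\}$, over full-rank $\tau'$, cover all qubit states. By Lemma~\ref{lem:qubit}, for each $\phi$ there is $\tau'_\phi\in\cT$ with
\begin{equation}\label{eq:net}
V(\xi_\phi,\tau'_\phi)\le2^\eta.
\end{equation}
Using the registers of \eqref{eq:ideal} and the vector $g$ of Lemma~\ref{lem:perturb}, put
\begin{gather*}
\ket u=\ket+^{\otimes m}_A\ket g_B\ket{\mathbf0}_R\ket{\mathbf0}_D,\qquad
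\ket v=\ket g_A\ket+^{\otimes m}_B\ket{\mathbf0}_R\ket{\mathbf1}_D,\qquad
\ket{\psi_\pm}=\frac{\ket u\pm\ket v}{\sqrt2},\\
\omega=\frac1{|\cT|}\sum_{\tau\in\cT}\tau^{\otimes m},\qquad
\sigma=\omega_A\otimes\omega_B\otimes\frac{I_R}{2^{5m}}\otimes\proj{\mathbf0}_D,\\
\rho_\pm=(1-\nu)\proj{\psi_\pm}+\nu\sigma,\qquad\nu=2^{-\eta m}.
\end{gather*}
The states $\psi_+$ and $\psi_-$ are orthogonal, and $\|\psi_\pm-\chi_\pm\|\le2^{-c_0m}$.

\begin{lemma}[Information in one copy]\label{lem:onecopy}
There are absolute constants $c_1,C_1>0$ such that, if $n\ge C_1m$, the pair $\rho_\pm$ satisfies
\[
2^n\,\E_U\,\Delta(U^\dagger y)=O\big(2^{-(2\lambda-4\eta)m}\big)
\]
uniformly over all $c_1n$-joint vectors $y$.
\end{lemma}

\begin{proof}
We have $\rho_+-\rho_-=(1-\nu)(\ket u\!\bra v+\ket v\!\bra u)$ and $\rho_++\rho_-\succeq2\nu\sigma$. Also, $u$ lies in the support of $\sigma$. So for every unit vector $y$,
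\[
\Delta(y)\le\frac2\nu\cdot\frac{|\ip yu|^2\,|\ip yv|^2}{\bra y\sigma\ket y}.
\]
Apply \eqref{eq:dominate} to both occurrences of $g$, with independent angles $\phi,\phi'$. For each pair of angles, keep only one term of each copy of $\omega$ in the denominator. This gives
\begin{equation}\label{eq:reduce}
\Delta(y)\le\frac{2\cdot48^2\,|\cT|^2}{\nu}\,2^{-2\lambda m}\ \E_{\phi,\phi'}J(y),\qquad
J(y)=\frac{|\ip y{\bigotimes_iu_i}|^2\,|\ip y{\bigotimes_iv_i}|^2}{\bra y\bigotimes_i\sigma_i\ket y},
\end{equation}
where the single-qubit factors are as follows.
\[
\begin{array}{c|cccc}
&i\in A&i\in B&i\in R&i\in D\\\hline
u_i&\ket+&\ket{\xi_{\phi'}}&\ket0&\ket0\\
v_i&\ket{\xi_\phi}&\ket+&\ket0&\ket1\\
\sigma_i&\tau'_\phi&\tau'_{\phi'}&I/2&\proj0
\end{array}
\]
It remains to show that $2^n\,\E_UJ(U^\dagger y)\le2^{3\eta m}$ for all $\phi,\phi'$.

Let $W=A\cup B\cup R$. Choose a constant $K\ge4$ such that all eigenvalues of all states in $\cT$ are at least $2/K$. Then $\proj{u_i}\preceq\kappa_i\sigma_i$, where $\kappa_i=K\|u_i\|^2/2$ on $W$ and $\kappa_i=1$ on $D$. The product $\kappa_i\|v_i\|^2$ is at most $K$ on $W$ and equals $1$ on $D$.

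Condition on the permutation, and let $Q$ and $\cZ$ denote the permuted sets. Then $J(U^\dagger y)$ is a product of independent factors, one for $Q$ and one for each other qubit. Distribute $2^n$ as a factor of $2$ per qubit. The expectations of the factors are bounded as follows.
\begin{itemize}
\item A qubit holding an $X$ or $Y$ eigenstate contributes at most $2^\eta$ if it lies in $A\cup B$, by \eqref{eq:net}. It contributes $2\cdot\frac{1/4}{1/2}=1$ if it lies in $R\cup D$.
\item The block $Q$ contributes at most
\[
2^{|Q|}\prod_{i\in Q}\kappa_i\cdot\E\,\big|\ip{y_Q}{\textstyle\bigotimes_{i\in Q}v_i}\big|^2=\prod_{i\in Q}\kappa_i\|v_i\|^2\le K^{|Q\cap W|}.
\]
\item A qubit in $\cZ\cap W$ contributes at most $K$, by the same calculation. A qubit in $\cZ\cap D$ contributes $0$, because its state is orthogonal to $u_i$ or to $v_i$.
\end{itemize}
So the conditional expectation is at most
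\[
2^{2\eta m}K^{|\cZ|+|Q\cap W|}\,\one[\cZ\subseteq W]\ \le\ 2^{2\eta m}\sum_{P\subseteq Q}K^{|\cZ|+|P|}\,\one[\cZ\cup P\subseteq W].
\]
A random permutation sends $\ell$ given qubits into $W$ with probability at most $(7m/n)^\ell$. Therefore
\[
2^n\,\E_UJ(U^\dagger y)\le2^{2\eta m}\Big(\frac{7Km}n\Big)^{|\cZ|}\Big(1+\frac{7Km}n\Big)^{|Q|}.
\]
With $C_1=7K$ and $c_1=\eta\ln2/(7K)$, this is at most $2^{3\eta m}$.
\end{proof}

The states $\rho_\pm$ are mixed. The following lemma lets us replace them by pure states. Its proof is in Appendix~\ref{app:pure}.

\begin{lemma}[A random tail acts as noise]\label{lem:purify}
Let $\rho=\sum_{j=0}^dp_j\proj{e_j}$ be a state, with the $e_j$ orthonormal and $p_j\le p$ for all $j\ge1$. For $\zeta\in\{\pm1\}^d$ let
\[
\ket{\Psi_\zeta}=\sqrt{p_0}\ket{e_0}+\sum_{j=1}^d\zeta_j\sqrt{p_j}\ket{e_j}.
\]
Fix $N$ single-copy POVMs. For every $t>0$, their outcomes on $\rho^{\otimes N}$ and on $\Psi_\zeta^{\otimes N}$, with $\zeta$ uniformly random, are within total variation distance $N\big(t+(d+1)^Ne^{-t^2/(32p)}\big)$.
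\end{lemma}

\begin{proposition}\label{prop:main}
Fix $b\in[1/2,2/3]$. There are $c,C>0$ such that the following holds for all sufficiently large $m$ and all $n\ge Cm$. Suppose a nonadaptive algorithm uses $cn$-joint Pauli measurements and learns, to fidelity $2/3$, every pure state within Euclidean distance $2^{-cm}$ of $U\chi_+$ or $U\chi_-$ for some scrambler $U$. Then it uses more than $2^{(2b+0.0101)m}$ copies.
\end{proposition}

\begin{proof}
Take $C=C_1$ and $c\le c_1$, and suppose that $N\le2^{(2b+0.0101)m}$ copies suffice. In particular $N\le2^{1.5m}$.

Let $\sigma'$ and $\rho'_\pm$ be obtained from $\sigma$ and $\rho_\pm$ by making $R$ uniform over the \emph{nonzero} strings. This changes each state by at most $2^{-5m}$ in trace distance. Now $\psi_s$ is orthogonal to the support of $\sigma'$. So Lemma~\ref{lem:purify} applies to $\rho'_s$ with $e_0=\psi_s$, $p_0=1-\nu$, $d+1\le2^{7m}$ and, for large $m$, $p=2^{-5m}$. Call the resulting pure states $\Psi_{s,\zeta}$. They satisfy
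\[
\|\Psi_{s,\zeta}-\psi_s\|\le\sqrt{2\nu},\qquad\|\Psi_{s,\zeta}-\chi_s\|\le\sqrt{2\nu}+2^{-c_0m}\le2^{-cm},
\]
provided that $c$ is small enough.

Run the algorithm on $U\Psi_{s,\zeta}$, with $U,s,\zeta$ random. With probability at least $2/3$, its output has fidelity at least $2/3-2\sqrt{2\nu}>1/2$ with $U\psi_s$. Since $U\psi_+$ and $U\psi_-$ are orthogonal, the output and $U$ then determine $s$.

Next apply Lemma~\ref{lem:purify} with $t=2^{-1.6m}$, for each fixed $U$, $s$ and choice of POVMs. Replacing the input by $U\rho_sU^\dagger$ changes the transcript in total variation by at most
\[
2^{1.5m}\Big(2^{-5m}+2^{-1.6m}+\exp\big(7m\,2^{1.5m}-2^{1.8m}/32\big)\Big)=o(1).
\]
So $s$ is recovered from copies of $U\rho_sU^\dagger$ with probability at least $2/3-o(1)$. However, $2\lambda-4\eta=2b+0.01016$. By Lemmas~\ref{lem:test} and~\ref{lem:onecopy}, this probability is at most $1/2+o(1)$, a contradiction.
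\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Write $k=2^{m+1}$ and take $b=1/2$, so that $\ket\beta=\ket0$. Every $U\chi_\pm$ is then a $k$-sparse phase state. A unit vector within distance $2^{-cm}$ of it has fidelity at least $1-2^{-2cm}\ge1-k^{-c}$ with it. By Proposition~\ref{prop:main}, the algorithm uses more than $2^{1.0101m}$ copies, which is at least $k^{1.01}$ for large $k$.
\end{proof}

\section{The Pure State Lower Bound}\label{sec:pure}
We now increase $b$. This enlarges the approximate support, but it raises the bound of Proposition~\ref{prop:main} by more.

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Take $b=49/74$, so that
\[
\ket\beta=\frac{5\ket++7\ket-}{\sqrt{74}}=\frac{6\ket0-\ket1}{\sqrt{37}}.
\]
Since $H(1/37)=0.1792\ldots$, we can fix $p\in(1/37,1/2)$ with $H(p)\le0.18$. At most $2^{0.18m}$ strings of length $m$ have Hamming weight at most $pm$. By Hoeffding's inequality, $\ket\beta^{\otimes m}$ has mass at most $e^{-2(p-1/37)^2m}$ on the other strings.

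Let $m=\lfloor\log(k/2)/1.18\rfloor$. Each $U\chi_\pm$ then has all but $2^{-\Omega(m)}$ of its mass on a set of at most $2\cdot2^m\cdot2^{0.18m}\le k$ strings. The same holds for every unit vector within distance $2^{-\Omega(m)}$ of it. After decreasing $c$, all the states in Proposition~\ref{prop:main} are therefore $(k,k^{-c})$-sparse.

Since $2b+0.0101>1.3344$, the algorithm uses more than $2^{1.3344m}$ copies. As $1.13\cdot1.18=1.3334$, this is at least $k^{1.13}$ for large $k$.
\end{proof}

\section{The Exactly Sparse Lower Bound}
Here no tail is available. We instead build a state whose phase is visible only if the number of $Z$ measurements matches a hidden scale. Hiding a scale is a familiar device in nonadaptive group testing; see, for example, \cite{Bsh19}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $m$ be the largest even integer with $2^{m+2}\le k$, so that $m\ge2$ and $2^m>k/16$. Let $\cL$ be the set of numbers $4m,8m,16m,\ldots$ that are at most $n/4$. Then $|\cL|\ge\frac13\log(n/\log k)$. Choose $L\in\cL$ uniformly. Take a register $A$ of $m$ qubits and registers $D_1,D_2$ of $L$ qubits each, and leave all other qubits in $\ket0$. With $\theta=2\sqrt\eps$, define
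\begin{gather*}
\ket u=\ket+^{\otimes m}\otimes\frac{\ket{\mathbf0}\ket{\mathbf0}+\ket{\mathbf1}\ket{\mathbf1}}{\sqrt2},\qquad
\ket v=\ket-^{\otimes m}\otimes\frac{\ket{\mathbf0}\ket{\mathbf1}+\ket{\mathbf1}\ket{\mathbf0}}{\sqrt2},\\
\ket{\psi_\pm}=\cos\theta\ket u\pm i\sin\theta\ket v.
\end{gather*}
Both states are $k$-sparse. Their trace distance is $\sin2\theta>2\sqrt\eps$, so no state has fidelity at least $1-\eps$ with both. Given $L$ and $U$, a successful learner thus recovers $s$ from $U\psi_s$. By Lemma~\ref{lem:test}, it suffices to prove
\begin{equation}\label{eq:goal}
2^n\,\E_{L,U}\,\Delta(U^\dagger y)=O\Big(\frac{\eps}{2^m|\cL|}\Big)
\end{equation}
for every product $y$ of Pauli eigenstates.

Let $\Gamma(y)=\operatorname{Im}\big(\ip uy\ip yv\big)$. The numerator of $\Delta(y)$ is $16\cos^2\theta\sin^2\theta\,\Gamma(y)^2$, and its denominator is at least $2\cos^2\theta\,|\ip yu|^2$. Hence
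\[
\Delta(y)\le32\eps\,|\ip yv|^2\,\one[\Gamma(y)\ne0].
\]
If $\Gamma(y)\ne0$, the bases of $y$ satisfy three conditions.
\begin{enumerate}
\item No qubit of $A$ is in the $X$ basis. Such a qubit would make $y$ orthogonal to $u$ or to $v$.
\item The set $\cZ$ misses $D_1$ or misses $D_2$. One bit from each block would tell $u$ from $v$.
\item The set $\cZ$ meets $A\cup D_1\cup D_2$. Otherwise each qubit of $A$ contributes a purely imaginary factor to $\ip uy\ip yv$, and there is an even number of them. The two blocks contribute a positive multiple of $\overline{(1+z_1z_2)}\,(z_1+z_2)=2\operatorname{Re}(z_1+z_2)$, for some $|z_1|=|z_2|=1$. The other qubits contribute nonnegative factors, so the product would be real.
\end{enumerate}
Now apply this to $U^\dagger y$. Its set $\cZ$ is a uniform set of some fixed size $t$. Given $\cZ$, the first condition has probability $2^{-m+|\cZ\cap A|}$. Given all the bases, the vector is uniform in an orthonormal basis, so its squared overlap with $v$ has mean $2^{-n}$. By the symmetry between $D_1$ and $D_2$,
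\[
2^n\,\E_U\,\Delta(U^\dagger y)\le\frac{64\eps}{2^m}\,\E\Big[\one[\cZ\cap D_1=\emptyset]\,\Big(2^{|\cZ\cap A|}-1+|\cZ\cap(A\cup D_2)|\Big)\Big].
\]
Put $x=tL/n$. The set $\cZ$ misses $D_1$ with probability at most $e^{-x}$. Given this, it contains any $\ell$ specified qubits with probability at most $(t/(n-L))^\ell\le(2t/n)^\ell$. Expanding $2^{|\cZ\cap A|}$ over the subsets of $A$ and using $m\le L/4$, we bound the last expectation by
\[
e^{-x}\Big(\Big(1+\frac{2t}n\Big)^m-1+\frac{2t(m+L)}n\Big)\le e^{-x}\Big(e^{x/2}-1+\frac{5x}2\Big)\le3xe^{-x/2}.
\]
As $L$ runs through $\cL$, the value of $x$ doubles at each step. So these bounds sum to $O(1)$, uniformly in $t$. Averaging over $L$ proves \eqref{eq:goal}.
\end{proof}

\section{The Nonadaptive Algorithm}
The algorithm applies the equatorial stabilizer measurements of Park, Teo and Jeong \cite{PTJ23} through a short linear hash of the input string. Linear hashing is also the main tool in \cite{Sen26}. As in \cite{IKOS08}, we obtain a cheap hash by sampling coordinates of a good code. The spectral estimate follows the pattern of \cite{GKKT20}.

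Spielman \cite{Spi96} constructs linear codes $\mathbb F_2^n\to\mathbb F_2^{O(n)}$ of constant relative distance that can be encoded with $O(n)$ XOR gates. Let $h(x)$ consist of $\ell$ independent uniform coordinates of the encoding of $x$. For a suitable $\ell=O(\log(k/\eps))$, the random linear map $h$ satisfies
\begin{equation}\label{eq:hash}
\Pr[h(x)=0]\le\eps/k\qquad\text{for every }x\ne0.
\end{equation}
Let $f(z)=\sum_ja_jz_j+2\sum_{j<j'}a_{jj'}z_jz_{j'}$ be a random form on $\{0,1\}^\ell$, with independent uniform coefficients $a_j\in\mathbb Z_4$ and $a_{jj'}\in\{0,1\}$.

\begin{algorithm}[ht]
\caption{Nonadaptive Tomography of Approximately Sparse States}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Copies of a $(k,\eps)$-sparse state $\ket\psi=\sum_x\psi_x\ket x$, and the parameters $k,\eps$.
\State Measure $N_0=\lceil k/\eps\rceil$ copies in the computational basis. Let $T$ be the set of observed strings and $\hat p$ their empirical distribution.
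\For{each of $N=O(k\log k/\eps)$ further copies}
\State Draw fresh $h$ and $f$, and apply $\ket x\mapsto i^{-f(h(x))}\ket x$.
\State Measure every qubit in the $X$ basis, obtaining $s\in\{0,1\}^n$.
\State Form $w\in\mathbb C^T$ with entries $w_x=(-1)^{s\cdot x}\,i^{f(h(x))}$.
\EndFor
\State Let $M$ be the average of the matrices $ww^\dagger-I+\diag(\hat p)$.
\State \Return a top unit eigenvector $\ket{\hat\psi}$ of $M$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The set $T$ is used only in post-processing, so the algorithm is nonadaptive. To apply the diagonal unitary, compute $h(x)$ into ancillas with CNOTs, apply $O(\ell^2)$ phase and controlled-$Z$ gates, and uncompute. This takes $O(n+\ell^2)$ Clifford gates.

Let $p_x=|\psi_x|^2$. We have $\E|T|\le k+\eps N_0\le3k$ and $\E\|\hat p-p\|_2^2\le1/N_0\le\eps$. Since $p_x(1-p_x)^{N_0}\le1/N_0$, the expected mass outside $T$ is at most $\eps+k/N_0\le2\eps$. With probability at least $0.9$, all three quantities are at most $30$ times these bounds. Fix a first-stage outcome for which this holds.

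For $z,z',r,r'\in\{0,1\}^\ell$, the mean of $i^{f(z)+f(z')-f(r)-f(r')}$ is $1$ if $\{z,z'\}=\{r,r'\}$ as multisets, and is $0$ otherwise. Indeed, averaging over the $a_j$ forces $z+z'=r+r'$ over the integers. On the coordinates where $z$ and $z'$ differ, averaging over the $a_{jj'}$ then forces $r$ to agree everywhere with $z$ or everywhere with $z'$. Expanding the Born probability and summing over $s$, we get for distinct $x,x'\in T$
\[
\E[w_x\overline{w_{x'}}]=\sum_{t\in\mathbb F_2^n}\psi_{x+t}\overline{\psi_{x'+t}}\,\Pr\big[h(t)=0\text{ or }h(x+x')=0\big].
\]
The term $t=0$ is $\psi_x\overline{\psi_{x'}}$. By \eqref{eq:hash} and Cauchy--Schwarz, the other terms total at most $2\eps/k$ in absolute value. The diagonal entries of $ww^\dagger$ equal $1$. So, in operator norm, $\E[ww^\dagger]$ is within $2|T|\eps/k=O(\eps)$ of the restriction to $T$ of $I+\proj\psi-\diag(p)$.

We have $\|ww^\dagger\|=|T|=O(k)$ and $\|\E[(ww^\dagger)^2]\|=|T|\,\|\E[ww^\dagger]\|=O(k)$. The matrix Bernstein inequality \cite{Tro12} says that the average of $N$ independent centered Hermitian $d\times d$ matrices, each with norm at most $B_1$ and second moment of norm at most $B_2$, has norm above $t$ with probability at most $2d\exp(-Nt^2/(2B_2+2B_1t/3))$. Hence the average of the $ww^\dagger$ is within $\sqrt\eps$ of its mean with probability at least $0.9$.

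Padding $M$ with zeros and adding up the errors gives $\delta:=\|M-\proj\psi\|=O(\sqrt\eps)$. If $\delta\le1/2$, the top eigenvalue of $M$ is at least $1/2$, while $\|(I-\proj\psi)M\hat\psi\|\le\delta$. So $1-|\ip\psi{\hat\psi}|^2\le4\delta^2=O(\eps)$. If $\delta>1/2$, this bound is trivial.
\end{proof}

\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Replacing Noise by a Pure Tail}\label{app:pure}
We use the convex concentration inequality \cite[Theorem~6.10]{BLM13}. If $f:[0,1]^d\to\mathbb R$ is convex and $1$-Lipschitz, and $x$ has independent coordinates in $[0,1]$, then $\Pr[f(x)>\E f(x)+t]\le e^{-t^2/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:purify}]
Extend the definition of $\Psi_\zeta$ to $\zeta\in[-1,1]^d$. Then $\|\Psi_\zeta\|\le1$ and $\|\Psi_\zeta-\Psi_{\zeta'}\|\le\sqrt p\,\|\zeta-\zeta'\|$. For any projector $P$, the function
\[
f_P(\zeta)=\|P\Psi_\zeta\|^2-\Tr(P\rho)
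\]
is therefore convex, $2\sqrt p$-Lipschitz and at most $1$. It has mean zero for uniform signs, because $\E\proj{\Psi_\zeta}=\rho$. Rescaling to $[0,1]^d$ gives
\begin{equation}\label{eq:convex}
\Pr[f_P(\zeta)>t]\le e^{-t^2/(32p)}.
\end{equation}

In the $j$-th hybrid experiment, the first $j$ copies are $\Psi_\zeta$ and the rest are $\rho$. Let $\{M_x\}$ be the combined POVM on the first $j$ copies, and let $\pi_x(\zeta)$ be the probability of outcome $x$ on $\Psi_\zeta^{\otimes j}$. The distance between hybrids $j$ and $j+1$ is at most the trace distance between the two joint states of $x$ and the unmeasured copy $j+1$. This trace distance is
\[
\frac12\sum_x\Big\|\E_\zeta\big[\pi_x(\zeta)\big(\proj{\Psi_\zeta}-\rho\big)\big]\Big\|_1=\sum_x\E_\zeta\big[\pi_x(\zeta)f_{P_x}(\zeta)\big],
\]
where $P_x$ projects onto the positive part of the traceless matrix inside the norm. Note that $P_x$ does not depend on $\zeta$.

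Let $\Pi$ project onto the span of $e_0,\ldots,e_d$. Then $\pi_x(\zeta)\le\Tr(M_x\Pi^{\otimes j})$ for every $\zeta$, and these traces sum to $(d+1)^j$. Splitting according to whether $f_{P_x}(\zeta)>t$ and using \eqref{eq:convex}, we bound the distance by
\[
t+\sum_x\Tr(M_x\Pi^{\otimes j})\Pr[f_{P_x}(\zeta)>t]\le t+(d+1)^je^{-t^2/(32p)}.
\]
Summing over $j=0,\ldots,N-1$ proves the lemma.
\end{proof}

\end{document}
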